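# The (1,λ)-ES with Infinite-Mean Steps under a Linear Constraint: Exact Divergence Rates and Optimal Copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov-chain analyses of the $(1,\lambda)$-ES on a linear function with a linear constraint rest on a stationary distribution for the distance to the constraint. They do not cover Cauchy steps, the best known alternative to normal ones. We show that with Cauchy-type tails a stationary distribution typically does not exist, and that the divergence rate nevertheless has a closed form. The parent moves by a deterministic vector times $t\ln t$, and the logarithm of its distance to the constraint obeys an explicit occupation law. For Cauchy marginals we express the rate through the copula and find its maximum, which every negatively correlated Gaussian copula attains. Among Archimedean copulas with a completely monotone generator, independence is the unique fastest, and its rate is bounded in $\lambda$. For tail index $\alpha<1$ we obtain the divergence exponent and an explicit constraint angle beyond which the algorithm leaves the constraint for good.

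## 1 Introduction

Evolution Strategies (ES) usually draw normal steps. The most studied alternative is the Cauchy distribution, used in Fast Evolution Strategies [4], analysed near an optimum in [5] and benchmarked recently in [7]. Its multivariate versions behave differently from one another: the experiments of [6] attribute the benefit of independent Cauchy coordinates largely to their anisotropy.

A linear function with a linear constraint is the basic model of search along a boundary. For the constant step-size $(1,\lambda)$-ES with resampling and normal steps, Arnold [2] studied this model assuming that the distance to the constraint becomes stationary. Chotard, Auger and Hansen [3] proved stationarity and divergence at constant speed. Chotard and Holeňa [1] extended the analysis to other step distributions, citing Fast ES as a motivation, and proposed building the steps from Archimedean copulas. Their ergodicity result needs a first moment, which excludes Cauchy steps. Their rate is an integral against an unknown stationary distribution, so it does not tell which copula to prefer.

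We ask how fast this algorithm diverges when the steps have no mean, and which copula makes it fastest. For Cauchy-type tails and step-size $\sigma$, the objective value after $t$ iterations is $(v+o(1))\,\sigma t\ln t$ in probability, with an explicit $v$. For standard Cauchy marginals and constraint angle $\theta$, we obtain in particular:

| Copula | $\pi v$ |
|---|---|
| Gaussian, any negative correlation (optimal) | $\lambda\min(1,\tan\theta)$ |
| That of the isotropic Cauchy distribution | $\lambda(1-\cos\theta)$ |
| Independence | $\lambda\sin\theta/(\lambda\cos\theta+\sin\theta)$ |
| Gaussian, Clayton or Gumbel, with positive dependence | $0$ |

Several ingredients have precedents. The scale $t\ln t$ and the truncation method come from the weak law for independent variables without a mean [13]. For random walks in the Cauchy domain of attraction, Berger [8] found the tails of ladder epochs, and the exponent of our occupation law appears in his Theorem 3.2. Resampling is a discrete analogue of censoring a Lévy process [9, 11], and our threshold for $\alpha<1$ is the one that governs absorption of the censored stable process [10, Example 3.14]. Power Lyapunov functions are a standard tool for heavy-tailed chains, see [12]. In our setting, selection makes the step distribution depend on the position, and the quantity of interest is the motion along the boundary.

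Section 2 defines the problem, and Section 3 estimates the selected step. Section 4 proves the main result, Proposition 1. Section 5 treats heavier tails, and Section 6 computes and optimizes the rate for specific distributions.

### Notations

We write $x_i$ or $[x]_i$ for the coordinates of a vector, $y^\pm=\max(\pm y,0)$, $y\wedge z=\min(y,z)$ and $\mathbf E[Y;A]=\mathbf E[Y\mathbf 1_A]$. Convergence in probability is denoted by $\xrightarrow{P}$. The positive constants $c,C$ may change from line to line. They may depend on the step distribution, $\lambda$ and $\theta$, but not on $\delta$, $r$ or $t$.

## 2 Problem setting and assumptions

Fix $\lambda\ge2$, $\theta\in(0,\pi/2)$ and $\sigma>0$. As in [1], the problem is
$$\text{maximize } f(x)=x_1\quad\text{subject to}\quad g(x)=x_1\cos\theta+x_2\sin\theta\le0 .$$
The algorithm starts at a fixed feasible point $X_0$. Each of the $\lambda$ children of $X_t$ is generated independently, by drawing steps $M\sim H$ until $X_t+\sigma M$ is feasible. The step of the child with the largest $f$-value is the selected step $M_t^\star$, and $X_{t+1}=X_t+\sigma M_t^\star$.

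Only the first two coordinates affect resampling and selection, so we work in $\mathbb R^2$. Throughout, $H$ has a continuous, strictly positive density $h$.

The normalized distance $\delta_t=-g(X_t)/\sigma$ satisfies $\delta_{t+1}=\delta_t-g(M^\star_t)$. It is a Lebesgue-irreducible Markov chain on $\mathbb R_+$ for which compact sets are small [1, Proposition 2]. We write $\Pr_\delta$ and $\mathbf E_\delta$ when $\delta_0=\delta$, and $M^\star=M_0^\star$.

We use two drift criteria [14, Theorems 9.1.8 and 11.3.4]. Let $V\ge0$ be continuous and tend to infinity, and put $\Delta V(\delta)=\mathbf E_\delta V(\delta_1)-V(\delta)$. If $\Delta V\le0$ outside a compact set, the chain is Harris recurrent. If $\Delta V$ is bounded above and is at most $-1$ outside a compact set, the chain is positive Harris recurrent.

For $\alpha\in(0,1]$, our tail condition is
$$\Pr(\|M\|>r)\le Kr^{-\alpha}\quad\text{for some }K\text{ and all }r>0.\tag{T$_\alpha$}$$
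Let $Z$ be the one of $\lambda$ independent samples of $H$ with the largest first coordinate. This is the selected step in the absence of the constraint.

**Definition.** The distribution $H$ is *of Cauchy type* if it satisfies (T$_1$) and the following two conditions.

**(A)** The limits
$$m_{\rm in}=\lim_{r\to\infty}\frac{\mathbf E[Z;\,g(Z)>0,\|Z\|\le r]}{\ln r},\qquad m_{\rm out}=\lim_{r\to\infty}\frac{\mathbf E[Z;\,g(Z)\le0,\|Z\|\le r]}{\ln r}$$
exist, and the nonnegative numbers $a=g(m_{\rm in})$ and $b=-g(m_{\rm out})$ are not both zero.

**(B)** Long steps do not concentrate on directions exactly parallel to the constraint:
$$\lim_{\varepsilon\to0}\limsup_{r\to\infty}\frac{\mathbf E[\|Z\|;\,|g(Z)|\le\varepsilon\|Z\|,\|Z\|\le r]}{\ln r}=0 .$$

The ratio $\rho=b/a\in[0,\infty]$ compares long steps away from the constraint with long steps towards it. We put $\bar\rho=\rho\wedge1$, and $\kappa=\rho/(1-\rho)$ when $\rho<1$.

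## 3 Distribution and truncated mean of the selected step

Let $H_1$ be the distribution function of $[M]_1$, and let $L_\delta=\{g\le\delta\}$. Define
$$w(x)=\lambda H_1(x_1)^{\lambda-1},\qquad w_\delta(x)=\lambda\,\frac{H(\{y:y_1<x_1\}\cap L_\delta)^{\lambda-1}}{H(L_\delta)^\lambda}.$$
Then $Z$ has density $wh$. Under $\Pr_\delta$, the step $M^\star$ has density $\mathbf 1_{L_\delta}w_\delta h$ [1, Lemma 1].

**Lemma 1.** *Assume (T$_\alpha$). For every $\eta>0$ there is $c_\eta>0$ such that, for all $\delta\ge0$,*
$$w_\delta\le Cw,\qquad |w_\delta-w|\le C(1+\delta)^{-\alpha},\qquad w_\delta\ge c_\eta(w-\eta).\tag{1}$$
*Moreover,*
$$\Pr\nolimits_\delta(\|M^\star\|>r)\le Cr^{-\alpha},\qquad \Pr\nolimits_\delta(f(M^\star)<-r)\le Cr^{-\lambda\alpha},\tag{2}$$
*and the same two bounds hold for $Z$.*

*Proof.* The first inequality follows from $H(L_\delta)\ge H(L_0)>0$.

The two probabilities in $w_\delta$ differ from $H_1(x_1)$ and from $1$, respectively, by at most $1-H(L_\delta)\le C(1+\delta)^{-\alpha}$. Since $(u,p)\mapsto\lambda u^{\lambda-1}p^{-\lambda}$ is Lipschitz on $[0,1]\times[H(L_0),1]$, the second inequality follows.

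If $w(x)>\eta$, then $x_1>-A$ for some $A=A(\eta)$. Hence $w_\delta(x)\ge\lambda H(\{y_1<-A\}\cap L_0)^{\lambda-1}>0$. As $w\le\lambda$, this gives the third inequality.

Finally, (2) follows from $w_\delta\le Cw\le C\lambda$ and $\Pr(Z_1<-r)=H_1(-r)^\lambda$. ∎

For $\alpha=1$ and $r\ge2$, integrating (2) gives
$$\mathbf E_\delta[\|M^\star\|\wedge r]\le C\ln r,\qquad \mathbf E_\delta[(\|M^\star\|\wedge r)^2]\le Cr,\tag{3}$$
and likewise for $M$. Also $\mathbf E Z_1^-<\infty$, so for a distribution of Cauchy type
$$f(m_{\rm in})\ge0,\qquad f(m_{\rm out})\ge0.\tag{4}$$

We next estimate the truncated mean $d_r(\delta)=\mathbf E_\delta[M^\star;\|M^\star\|\le r]$.

**Lemma 2.** *Let $H$ be of Cauchy type, and put $\ell_r(\delta)=\ln(1+\delta)\wedge\ln r$. As $r\to\infty$, uniformly in $\delta\ge0$,*
$$\big\|d_r(\delta)-m_{\rm out}\ln r-m_{\rm in}\ell_r(\delta)\big\|\le\Big(o(1)+\frac{Cb}{1+\delta}\Big)\ln r.\tag{5}$$
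*If $b>0$, then for all large $r$ and all $\delta$,*
$$g(d_r(\delta))\le a\,\ell_r(\delta)-c\ln r.\tag{6}$$

*Proof.* Split $d_r(\delta)=d^{\rm in}+d^{\rm out}$ according to whether $g(M^\star)>0$ or not.

Consider $d^{\rm in}$, and let $s=\delta\wedge r$. Steps of length at most $s$ are feasible. On them, replacing $w_\delta$ by $w$ costs at most $Cs/(1+\delta)\le C$. By (A), these steps therefore contribute $m_{\rm in}\ell_r(\delta)+o(\ln r)$, uniformly in $\delta$.

The remaining steps have length in $(\delta,r]$ and satisfy $0<g\le\delta$. Those of length at most $\delta/\varepsilon$ contribute at most $C/\varepsilon$ in norm, by (2). The others satisfy $|g(x)|\le\varepsilon\|x\|$. By (B) and $w_\delta\le Cw$, the remaining steps thus contribute $o(\ln r)$ uniformly.

The steps in $d^{\rm out}$ are all feasible. By (1), (3) and (A),
$$\|d^{\rm out}-m_{\rm out}\ln r\|\le\big(o(1)+C/(1+\delta)\big)\ln r.$$
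This proves (5) when $b>0$. When $b=0$, use $\|Z\|\le g(Z)^-/\varepsilon$ on $\{g(Z)<-\varepsilon\|Z\|\}$ together with (B). This gives $\mathbf E[\|Z\|;g(Z)\le0,\|Z\|\le r]=o(\ln r)$. Hence $m_{\rm out}=0$ and $d^{\rm out}=o(\ln r)$ uniformly, and (5) holds again.

Lastly, the third inequality in (1) gives $-g(d^{\rm out})\ge c_\eta(b-C\eta-o(1))\ln r$. Taking $\eta$ small proves (6). ∎

We also record three standard bounds on sums of steps.

**Lemma 3.** *Let $\phi\ge0$ be measurable, with $\sup_\delta\mathbf E_\delta\,\phi(M^\star)^p<\infty$.*

1. *If $p>1$, then $\sum_{k<t}\phi(M_k^\star)=O(t)$ almost surely.*
2. *If $0<p\le1$, then $\sum_{k<t}\phi(M_k^\star)\le t^{1/p+o(1)}$ almost surely.*

*Assume now (T$_1$), and fix $\beta\in(0,1)$.*

3. *If $\xi_{k,t}$ are functions of $(\delta_k,M_k^\star)$ with $|\xi_{k,t}|\le\|M_k^\star\|\wedge t^\beta$, then almost surely $\big|\sum_{k<t}(\xi_{k,t}-\mathbf E[\xi_{k,t}\mid\delta_k])\big|\le t$ for all large $t$.*

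*Proof.* In item 1 the conditional means are bounded, and martingale differences bounded in $L^p$ obey the strong law [16, Theorem 2.18].

In item 2, subadditivity of $y\mapsto y^p$ bounds the $p$-th moment of the sum by $Ct$. Apply Markov's inequality and the Borel–Cantelli lemma along $t=2^j$.

For item 3 we use Freedman's inequality [15]. A sum of martingale differences bounded by $B$, with total conditional variance at most $s$, exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2s+2Bx))$. By (3) we may take $B=2t^\beta$, $s=Ct^{1+\beta}$ and $x=t$. The resulting bound $2\exp(-ct^{1-\beta})$ is summable. ∎

## 4 Divergence with Cauchy-type steps

In this section $H$ is of Cauchy type. By Lemma 2, the truncated mean depends on the distance to the constraint essentially through its logarithm. We therefore put
$$\gamma_{k,t}=\frac{\ln(1+\delta_k)}{\ln t},$$
and let $\mu_t$ be the empirical distribution of $(\gamma_{k,t})_{0\le k<t}$ on the compact space $[0,\infty]$. The limit of $\mu_t$ will play the role of the stationary distribution. We first identify it up to one constant, by balancing the flow of the chain across each level $t^\beta$.

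**Lemma 4.** *Almost surely, the following hold.*

1. *If $b>0$, then $t^{-1}\sum_{k<t}(1+\delta_k)^{-1}\to0$.*
2. *Whenever $\ln r_t/\ln t\to\beta>0$,*
$$\frac1t\sum_{k<t}\Big\|\frac{d_{r_t}(\delta_k)}{\ln t}-\beta m_{\rm out}-(\gamma_{k,t}\wedge\beta)\,m_{\rm in}\Big\|\to0.\tag{7}$$
3. *Let $\mu$ be any weak limit point of $(\mu_t)$. If $\rho\ge1$, then $\mu([0,1))=0$. If $\rho<1$, there is $A\in[0,1]$ such that $\mu([0,\beta])=A\beta^\kappa$ for all $\beta\in(0,1)$.*

*Proof.* Let $V_r(\delta)=r\delta/(r+\delta)$. On $\mathbb R_+$ we have $0\le V_r\le r$, $V_r'(\delta)=(1+\delta/r)^{-2}\le1$ and $|V_r''|\le2/r$. Use Taylor's formula and (3) on $\{\|M^\star\|\le r\}$, and (2) on its complement. This gives
$$\big|\Delta V_r(\delta)+V_r'(\delta)\,g(d_r(\delta))\big|\le C .$$
Take $r=t^\beta$ with $\beta\in(0,1)$. The increments $V_r(\delta_{k+1})-V_r(\delta_k)$ satisfy the hypothesis of Lemma 3(3), and their sum is at most $r\le t$ in absolute value. Hence, almost surely,
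$$\frac1t\sum_{k<t}V'_{t^\beta}(\delta_k)\,\frac{g(d_{t^\beta}(\delta_k))}{\ln t}\to0.\tag{8}$$
By Fubini's theorem, almost every trajectory satisfies (8) for Lebesgue-almost every $\beta\in(0,1)$. We fix such a trajectory.

Let $\mu_t\to\mu$ along a subsequence. Call $\beta\in(0,1)$ *good* if (8) holds and $\mu(\{\beta\})=0$. Almost every $\beta$ is good. As a function of $\gamma$, the quantity $V'_{t^\beta}(t^\gamma-1)$ tends to $\mathbf 1_{\gamma<\beta}$ uniformly outside each neighbourhood of $\beta$. So for good $\beta$ and continuous $\phi$ on $[0,\infty]$, along the subsequence,
$$\frac1t\sum_{k<t}V'_{t^\beta}(\delta_k)\,\phi(\gamma_{k,t})\to\int_{[0,\beta]}\phi\,d\mu.\tag{9}$$

Suppose $b>0$. Combining (6), (8) and (9) gives $\int_{[0,\beta]}(a\gamma-c\beta)\,\mu(d\gamma)\ge0$. Hence $c\,\mu(\{0\})\le a\,\mu((0,\beta])$. Letting $\beta\downarrow0$ through good values shows that no limit point has an atom at $0$. The average in item 1 is at most $\mu_t([0,\varepsilon])+t^{-\varepsilon}$ for every $\varepsilon>0$, so item 1 follows by compactness. Item 2 follows from (5), together with item 1 when $b>0$.

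Now (7), (8) and (9) give, for every good $\beta$,
$$\int_{[0,\beta]}(b\beta-a\gamma)\,\mu(d\gamma)=0.\tag{10}$$
If $\rho\ge1$, the integrand is positive on $[0,\beta)$, and so $\mu([0,1))=0$.

If $\rho<1$, put $G(\beta)=\mu([0,\beta])$ and $J(\beta)=\int_0^\beta G=\int(\beta-\gamma)^+\mu(d\gamma)$. Then (10) reads
$$J(\beta)=(1-\rho)\,\beta J'(\beta)\quad\text{for almost every }\beta\in(0,1).$$
Since $J$ is Lipschitz, it is a constant multiple of $\beta^{1/(1-\rho)}$ on $(0,1)$. Thus $G(\beta)=A\beta^\kappa$ almost everywhere, and on all of $(0,1)$ by right-continuity. ∎

The feasibility of the parent will force $A=1$.

**Proposition 1.** *Let $H$ be of Cauchy type, and put $v=f(m_{\rm out})+\bar\rho\,f(m_{\rm in})$. Then*
$$\frac{X_t-X_0}{\sigma\,t\ln t}\xrightarrow{P}m_{\rm out}+\bar\rho\,m_{\rm in},\tag{11}$$
$$\liminf_{t\to\infty}\frac{f(X_t)}{\sigma\,t\ln t}=v\quad\text{almost surely}.\tag{12}$$
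*Furthermore, for every $\beta\in(0,1)$,*
$$\frac{\#\{k<t:\delta_k\le t^\beta\}}{t}\xrightarrow{P}\begin{cases}\beta^{\rho/(1-\rho)}&\text{if }\rho<1,\\0&\text{if }\rho\ge1.\end{cases}\tag{13}$$

*Proof.* Let $I_t=\int(\gamma\wedge1)\,\mu_t(d\gamma)$. For a limit point $\mu$ as in Lemma 4,
$$\int(\gamma\wedge1)\,\mu(d\gamma)=\begin{cases}1-A(1-\rho)&\text{if }\rho<1,\\1&\text{if }\rho\ge1.\end{cases}\tag{14}$$
Hence $\liminf I_t\ge\bar\rho$ almost surely.

Take $r=t\ln t$. By (2), the probability that one of the first $t$ selected steps is longer than $r$ is at most $C/\ln t$. By (3), the sum of martingale differences
$$\sum_{k<t}\big(M_k^\star\mathbf 1_{\|M_k^\star\|\le r}-d_r(\delta_k)\big)$$
has second moment at most $Ctr=o((t\ln t)^2)$. With (7) for $\beta=1$, we obtain
$$\frac{X_t-X_0}{\sigma\,t\ln t}-m_{\rm out}-I_t\,m_{\rm in}\xrightarrow{P}0.\tag{15}$$
Apply $g$ to (15). Since $g(X_t)\le0$, we get $(aI_t-b)^+\xrightarrow{P}0$. Together with $I_t\le1$ and the lower bound on $I_t$, this gives $I_t\xrightarrow{P}\bar\rho$. Now (15) proves (11).

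For $\rho\ge1$, (13) follows directly from Lemma 4. For $\rho<1$, every subsequence has a further subsequence along which $I_t\to\rho$ almost surely. Along it, (14) forces $A=1$ for all limit points of $\mu_t$. Since $\beta\mapsto\beta^\kappa$ is continuous, (13) follows.

To prove (12), fix $\beta\in(0,1)$ and let $r=t^\beta$. Then
$$\frac{f(X_t)-f(X_0)}\sigma\ge\sum_{k<t}f(M_k^\star)\mathbf 1_{\|M_k^\star\|\le r}-\sum_{k<t}f(M_k^\star)^- .$$
The last sum is $O(t)$ almost surely, by (2) and Lemma 3(1) with $p=3/2$. The first sum equals $\sum_{k<t}f(d_r(\delta_k))+O(t)$, by Lemma 3(3). Using (4), (7) and $\gamma\wedge\beta\ge\beta(\gamma\wedge1)$, the lower limit in (12) is at least $\beta v$. Let $\beta\uparrow1$ along a sequence. The reverse inequality holds because (11) gives almost sure convergence along a subsequence. ∎

Thus, to first order, resampling keeps all the displacement due to steps away from the constraint and a fraction $\bar\rho$ of the rest. For $0<\rho<1$, the chain spends a positive fraction of its time in every range $[t^\beta,t^{\beta'}]$ with $0<\beta<\beta'<1$. The next proposition describes its stability.

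**Proposition 2.** *Let $H$ be of Cauchy type.*

1. *If $\rho<1$, then $(\delta_t)$ is Harris recurrent. If moreover $\rho>0$, it has no stationary distribution.*
2. *If $\mathbf E\,g(Z)^-<\infty$, then $(\delta_t)$ is positive Harris recurrent.*
3. *If $\rho>1$, then $\delta_t/(t\ln t)\xrightarrow{P}b-a>0$.*

*Proof.* Take $V(\delta)=\sqrt\delta$. On $\{\|M^\star\|\le\delta\}$, concavity bounds its increment by $-g(M^\star)/(2\sqrt\delta)$. The complement contributes at most $\mathbf E_\delta[\|M^\star\|^{1/2};\|M^\star\|>\delta]\le C/\sqrt\delta$. By (5) with $r=\delta$,
$$2\sqrt\delta\,\Delta V(\delta)\le(b-a+o(1))\ln\delta .$$
This proves Harris recurrence for $\rho<1$. A positive Harris chain spends a positive fraction of its time in some compact set [14, Theorem 17.0.1], which Lemma 4(1) excludes when $\rho>0$.

In item 2 we have $b=0<a$. For $V(\delta)=\delta$, (1) gives $\Delta V\le\mathbf E_\delta\, g(M^\star)^-\le C$. Also $\Delta V(\delta)\le C-g(d_\delta(\delta))\to-\infty$, by (5). The second drift criterion applies.

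Item 3 follows by applying $g$ to (11). ∎

## 5 Divergence with heavier tails

For $\alpha<1$, the balance point is no longer $\rho=1$. It is
$$\rho_\alpha=\frac{\int_0^1-\ln(1-u)\,u^{-1-\alpha}\,du}{\int_0^\infty\ln(1+u)\,u^{-1-\alpha}\,du}=\frac{\sin\pi\alpha}{\pi}\sum_{k\ge1}\frac{\alpha}{k(k-\alpha)} .$$
The second expression follows by expanding the numerator in a series and integrating the denominator by parts. Substituting $u=y/(1-y)$ turns the denominator into the numerator with an extra factor $(1-y)^{\alpha-1}>1$ in the integrand. Hence $0<\rho_\alpha<1$. For example, $\rho_{1/2}=(2\ln2)/\pi$.

**Proposition 3.** *Let $0<\alpha<1$. Assume (T$_\alpha$), that $g(M)$ has a density bounded by $K|s|^{-1-\alpha}$, and that, as $r\to\infty$,*
$$r^\alpha\Pr(g(Z)>r)\to a>0,\qquad r^\alpha\Pr(g(Z)<-r)\to b>0,\qquad\liminf r^\alpha\Pr(f(M)>r)>0 .$$
*Then $(\delta_t)$ has no stationary distribution. It is Harris recurrent if $b/a<\rho_\alpha$, and tends to infinity almost surely if $b/a>\rho_\alpha$. For every value of $b/a$, we have $f(X_t)=t^{1/\alpha+o(1)}$ almost surely.*

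*Proof.* By (1) with $\eta$ small, and by (2), for all large $r$ and all $\delta$,
$$\Pr\nolimits_\delta(g(M^\star)<-r)\ge cr^{-\alpha},\qquad\mathbf E_\delta[\|M^\star\|\wedge r]\le Cr^{1-\alpha}.\tag{16}$$
So the functions $D_r(\delta)=r^{\alpha-1}(\mathbf E_\delta[\delta_1\wedge r]-\delta\wedge r)$ are uniformly bounded, and $\liminf_rD_r(\delta)\ge c$ for each $\delta$. A stationary distribution would give each $D_r$ mean zero, contradicting Fatou's lemma.

Next let $-1<p<\alpha$. The measure $\delta^\alpha\Pr(g(M)/\delta\in du)$ has density at most $K|u|^{-1-\alpha}$, and $|(1-u)^p-1|\,|u|^{-1-\alpha}$ is integrable on $(-\infty,1)$. By (1), we may therefore replace $w_\delta$ by $w$ in $\delta^{\alpha-p}\mathbf E_\delta[\delta_1^p-\delta^p]$ at a cost $O(\delta^{-\alpha})$. The tail limits of $g(Z)$ give convergence of the integral on compact subsets of $(-\infty,1)\setminus\{0\}$, and the density bound controls the rest. Thus, as $\delta\to\infty$,
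$$\delta^{\alpha-p}\,\mathbf E_\delta[\delta_1^p-\delta^p]\to\Psi(p):=\alpha b\int_0^\infty\frac{(1+u)^p-1}{u^{1+\alpha}}\,du+\alpha a\int_0^1\frac{(1-u)^p-1}{u^{1+\alpha}}\,du .$$
Here $\Psi(0)=0$, and $\Psi'(0)$ has the sign of $b/a-\rho_\alpha$.

If $b/a<\rho_\alpha$, then $\Psi(p)<0$ for a small $p>0$, and $V(\delta)=\delta^p$ gives Harris recurrence. If $b/a>\rho_\alpha$, then $\Psi(p)<0$ for some $p<0$. For large $A$, the process $\delta_t^p\wedge A^p$ is then a bounded supermartingale, so it converges. By (16), $\limsup\delta_t=\infty$ almost surely. The limit is therefore $0$, that is, $\delta_t\to\infty$.

It remains to estimate $f(X_t)$. The upper bound is Lemma 3(2) with $p\uparrow\alpha$. For the lower bound, note that $w_\delta\ge c$ on $\{x_1\ge0\}$. So there is $c_1>0$ such that, for all large $B$ and $r$ and all $\delta\ge Br$,
$$\Pr\nolimits_\delta(f(M^\star)>r)\ge c\Pr(f(M)>r,\|M\|\le Br)\ge c_1r^{-\alpha}.$$
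Let $N=\lceil r^\alpha\rceil$ and start from $\delta\ge2Br$. Falling below $Br$ within $N$ steps requires $\sum_{k<N}(\|M_k^\star\|\wedge Br)\ge Br$. By (16), this has probability at most $CB^{-\alpha}$. Hence the probability that none of these $N$ steps has $f>r$ is at most $CB^{-\alpha}+e^{-c_1}$. Fix $B$ so that this bound is less than $1$.

By (16), from any state the chain reaches $[2Br,\infty)$ within $N$ steps with probability bounded below. So every block of $2N$ steps contains a step with $f>r$ with conditional probability at least $c$. Take $r=t^{1/\alpha-\varepsilon}$ with $\varepsilon$ small. There are of order $t^{\alpha\varepsilon}$ blocks before time $t$. By the Borel–Cantelli lemma, almost surely such a step occurs before $t$ for all large $t$.

Finally, choose $p$ with $\alpha<p<\min(1,\lambda\alpha)$. By (2) and Lemma 3(2), the negative increments of $f$ add up to at most $t^{1/p+o(1)}$. This is $o(r)$ for small $\varepsilon$. ∎

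For example, let the two coordinates of $M$ be independent with the same symmetric $\alpha$-stable distribution. Then $g(M)$ is stable, which gives the density bound. The coordinate $Z_1$ is a maximum of $\lambda$ stable variables, and $Z_2$ is an independent stable variable. Regularly varying tails of independent summands add [13], so $b/a=\tan^\alpha\theta/(\lambda+\tan^\alpha\theta)$. The algorithm therefore keeps returning to the constraint for $\theta<\theta_c$ and leaves it for good for $\theta>\theta_c$, where
$$\tan\theta_c=\Big(\frac{\lambda\rho_\alpha}{1-\rho_\alpha}\Big)^{1/\alpha}.$$

## 6 Application to specific distributions and copulas

We return to $\alpha=1$, beginning with distributions whose long steps have a limiting angular measure.

**Proposition 4.** *Suppose that $r\Pr(\|M\|>r,\,M/\|M\|\in\cdot)$ converges weakly to a finite measure $S$ on the unit circle, with $S(f=0)=S(g=0)=0<S(f>0)$. Then $H$ is of Cauchy type, and*
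$$m_{\rm in}=\lambda\int_{f>0,\,g>0}\omega\,S(d\omega),\qquad m_{\rm out}=\lambda\int_{f>0,\,g<0}\omega\,S(d\omega).$$

*Proof.* Condition (T$_1$) is immediate. The bounded function $w$ tends to $\lambda$ as $x_1\to\infty$, and to $0$ as $x_1\to-\infty$. So $Z$ satisfies the same convergence as $M$, with limit $\lambda\mathbf 1_{f>0}S$. For $\phi$ bounded and $S$-almost everywhere continuous,
$$\mathbf E\big[\|Z\|\phi(Z/\|Z\|);\|Z\|\le r\big]=\int_0^r\mathbf E\big[\phi(Z/\|Z\|);\|Z\|>s\big]ds+O(1)=\Big(\lambda\int_{f>0}\phi\,dS+o(1)\Big)\ln r .$$
Since $S(g=0)=0$, this gives (A), (B) and the two formulas. ∎

For the isotropic density $(2\pi)^{-1}(1+\|x\|^2)^{-3/2}$, which has standard Cauchy marginals, $S$ is the uniform probability measure. Then $a=f(m_{\rm in})=\frac\lambda{2\pi}(1+\cos\theta)$ and $b=f(m_{\rm out})=\frac\lambda{2\pi}(1-\cos\theta)$. Hence
$$\rho=\tan^2(\theta/2),\qquad v=\frac\lambda\pi(1-\cos\theta).$$

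The proposition also covers independent standard Cauchy coordinates along $n$ orthonormal axes in general position. Let $u_i$ be the projections of these axes on the plane, oriented so that $f(u_i)>0$, and assume $g(u_i)\ne0$. Then $S$ is the sum of masses $\|u_i\|/\pi$ at the points $\pm u_i/\|u_i\|$. So $m_{\rm in}=\frac\lambda\pi\sum_{g(u_i)>0}u_i$ and $m_{\rm out}=\frac\lambda\pi\sum_{g(u_i)<0}u_i$. In particular, $v=0$ exactly when $\nabla f$ and $\nabla g$ lie in the same orthant of the mutation axes.

From now on, both marginals of $H$ are standard Cauchy, and $(U_1,U_2)$ is distributed according to the copula of $H$. As in [1], the copula is taken in the coordinates in which $f(x)=x_1$.

**Proposition 5.** *Assume that*
$$\Pr(U_1>1-\varepsilon,\;U_2<\varepsilon)=o(\varepsilon)\quad\text{as }\varepsilon\to0,\tag{17}$$
*and that the limits*
$$q_-=\lim_{\varepsilon\to0}\mathbf E[\lambda U_1^{\lambda-1}\mid U_2<\varepsilon],\qquad q_+=\lim_{\varepsilon\to0}\mathbf E[\lambda U_1^{\lambda-1}\mid U_2>1-\varepsilon]$$
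*exist. Then $H$ is of Cauchy type, with*
$$\rho=\frac{q_-\sin\theta}{\lambda\cos\theta+q_+\sin\theta},\qquad v=\frac\lambda\pi\min(1,\rho).\tag{18}$$

*Proof.* Condition (T$_1$) follows from the marginals. If $0\le Y\le C\|Z\|$, then (2) gives
$$\mathbf E[Y;\|Z\|\le r]=\mathbf E[Y\wedge r]+O(1)=\int_0^r\Pr(Y>s)\,ds+O(1).\tag{19}$$
Since $Z$ has density $wh$,
$$s\Pr(Z_1^+>s)\to\lambda/\pi,\qquad s\Pr(Z_2^\pm>s)\to q_\pm/\pi .$$
Let $R=Z_1^-+(Z_1^+\wedge Z_2^-)$. By (2) and (17), $\Pr(R>s)=o(1/s)$, so $\mathbf E[R;\|Z\|\le r]=o(\ln r)$. Checking the four quadrants shows that
$$\big\|Z\mathbf 1_{g(Z)>0}-(Z_1^+,Z_2^+)\big\|\le CR,\qquad\big\|Z\mathbf 1_{g(Z)\le0}-(0,-Z_2^-)\big\|\le CR .$$
Hence (A) holds with $m_{\rm in}=(\lambda,q_+)/\pi$ and $m_{\rm out}=(0,-q_-)/\pi$, which gives (18).

Apart from the origin, the line $\{g=0\}$ lies in the open second and fourth quadrants. So for small $\varepsilon$ we have $\|Z\|\le CR$ on $\{|g(Z)|\le\varepsilon\|Z\|\}$. This gives (B). ∎

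For independent coordinates $q_\pm=1$, and the rate is
$$v_{\rm ind}=\frac{\lambda\sin\theta}{\pi(\lambda\cos\theta+\sin\theta)}<\frac{\tan\theta}\pi .$$
It is bounded in $\lambda$ because progress needs long steps away from the constraint, and selection is indifferent to these. A copula that pairs such steps with good $f$-values removes the limitation.

**Proposition 6.** *Every distribution of Cauchy type with standard Cauchy marginals satisfies*
$$v\le\frac\lambda\pi\min(1,\tan\theta).$$
*The Gaussian copula with correlation $\zeta\in(-1,0)$ attains this bound for all $\lambda$ and $\theta$. For $\zeta\in(0,1)$, the chain $(\delta_t)$ is positive Harris recurrent and $f(X_t)=O(t)$ almost surely.*

*Proof.* By (4) and (19), $v\le f(m_{\rm in}+m_{\rm out})=\lambda/\pi$. The vector $u=m_{\rm out}+\bar\rho m_{\rm in}$ satisfies $g(u)\le0$, so $v\le-u_2\tan\theta$. Since $w\le\lambda$, (19) gives
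$$-u_2\le\limsup_{r\to\infty}\frac{\mathbf E[Z_2^-;\|Z\|\le r]}{\ln r}\le\frac\lambda\pi .$$
This proves the bound.

Let $U_i=\Phi(N_i)$, where $\Phi$ is the standard normal distribution function and $(N_1,N_2)$ is standard bivariate normal with correlation $\zeta$. Condition (17) holds because
$$\Pr(N_1>z,N_2<-z)\le\Pr(N_1-N_2>2z)=\Phi\big(-z\sqrt{2/(1-\zeta)}\big)=o(\Phi(-z)).$$
Let $\zeta<0$. As $\varepsilon\to0$, $U_1$ tends in probability to $1$ given $U_2<\varepsilon$, and to $0$ given $U_2>1-\varepsilon$. So $q_-=\lambda$, $q_+=0$ and $\rho=\tan\theta$, and the bound is attained.

Let $\zeta>0$. In the same way $q_-=0$ and $q_+=\lambda$, so $H$ is of Cauchy type. Moreover,
$$\mathbf E[U_1\mid N_2=-z]=\Phi\big(-\zeta z/\sqrt{2-\zeta^2}\big)\le C\,\Phi(-z)^\eta$$
for some $\eta>0$ and all $z\ge0$. Hence $\Pr(Z_2<-r)\le Cr^{-1-\eta}$. Thus $\mathbf E\,g(Z)^-<\infty$, and Proposition 2(2) applies. By (1), (2) and Lemma 3(1), both coordinates of $X_t$ are at least $-O(t)$ almost surely. Feasibility gives $f(X_t)\le-[X_t]_2\tan\theta$, so $f(X_t)=O(t)$. ∎

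We finish with the Archimedean copulas $\psi(\psi^{-1}(u_1)+\psi^{-1}(u_2))$ proposed in [1]. We take the generator $\psi$ twice continuously differentiable on $(0,\infty)$ with $\psi''>0$, so that $h$ is continuous and positive.

**Proposition 7.** *Suppose that $-\psi'(s)/\psi(s)\to\tau\in[0,\infty]$ as $s\to\infty$, and write $\varphi=\psi^{-1}$. Then $H$ is of Cauchy type, and (18) holds with*
$$q_-=\lambda(\lambda-1)\int_0^1u^{\lambda-2}\big(1-e^{-\tau\varphi(u)}\big)du,\qquad q_+=\lambda(\lambda-1)\int_0^1u^{\lambda-2}\Big(1-\frac{\psi'(\varphi(u))}{\psi'(0+)}\Big)du .$$
*The last quotient is read as $0$ if $\psi'(0+)=-\infty$. Consequently:*

1. *If $\tau=0$, then $v=0$.*
2. *If $0<\tau<\infty$, then $v$ is positive and bounded in $\lambda$.*
3. *If $\tau=\infty$, then $v\ge\lambda\sin\theta/(\pi(\cos\theta+\sin\theta))$.*
4. *If $\psi$ is log-convex, then $\tau$ exists and $v\le v_{\rm ind}$, with equality only for independent coordinates.*

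*Proof.* By convexity, $\varphi(1-\varepsilon)\le2\varepsilon\varphi(1/2)$ for $\varepsilon\le1/2$, and $\psi'(s)\to0$ as $s\to\infty$. The probability in (17) is therefore
$$\psi(\varphi(\varepsilon))-\psi\big(\varphi(\varepsilon)+\varphi(1-\varepsilon)\big)\le|\psi'(\varphi(\varepsilon))|\,\varphi(1-\varepsilon)=o(\varepsilon).$$
For $u\in(0,1)$, as $\varepsilon\to0$,
$$\Pr(U_1\le u\mid U_2<\varepsilon)=\frac{\psi(\varphi(\varepsilon)+\varphi(u))}{\psi(\varphi(\varepsilon))}\to e^{-\tau\varphi(u)},$$
$$\Pr(U_1\le u\mid U_2>1-\varepsilon)=\frac{\psi(\varphi(u))-\psi(\varphi(u)+\varphi(1-\varepsilon))}{\psi(0)-\psi(\varphi(1-\varepsilon))}\to\frac{\psi'(\varphi(u))}{\psi'(0+)}.$$
Any $[0,1]$-valued variable $U$ satisfies $\mathbf E[\lambda U^{\lambda-1}]=\lambda(\lambda-1)\int_0^1u^{\lambda-2}\Pr(U>u)\,du$. Dominated convergence now gives the formulas for $q_\pm$, and Proposition 5 applies.

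If $\tau=0$, then $q_-=0$. If $\tau=\infty$, then $q_-=\lambda\ge q_+$. This proves items 1 and 3.

If $0<\tau<\infty$, then $0<1-e^{-\tau\varphi(u)}\le C_\psi(1-u)$ on $(0,1)$, with $C_\psi$ depending only on $\psi$. So $0<q_-\le C_\psi$ and $0<v\le C_\psi\tan\theta/\pi$, which is item 2.

If $\psi$ is log-convex, then $-\psi'/\psi$ is nonincreasing, so it has a finite limit $\tau$. It follows that $\psi(s)\le e^{-\tau s}$ and $\psi'(s)/\psi'(0+)\le\psi(s)$. Putting $s=\varphi(u)$ gives $q_-\le1\le q_+$, hence $v\le v_{\rm ind}$. Equality forces $q_-=1$, so $\psi(s)=e^{-\tau s}$, which generates the independence copula. ∎

The Clayton generators $(1+s)^{-1/\vartheta}$ with $\vartheta>0$ and the Gumbel generators $\exp(-s^{1/\vartheta})$ with $\vartheta>1$ have $\tau=0$. The Gumbel–Barnett generator $\exp(1-e^s)$ has $\tau=\infty$. The generators that define a copula in every dimension are the completely monotone ones [17]. These are log-convex, so item 4 covers all of them.

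## 7 Discussion

For Cauchy-type steps, the stationary distribution of [1, 3] is replaced by the occupation law (13), and the divergence rate becomes explicit. It depends strongly on the copula. Within the Gaussian family, negative, zero and positive correlations give progress of order $\lambda\,t\ln t$, of order $t\ln t$ with a constant bounded in $\lambda$, and of order at most $t$, respectively.

Choosing a negative correlation requires knowing on which side the constraint lies, but a linear gain in $\lambda$ does not. The equal mixture of the Gaussian copulas with correlations $\pm\zeta\neq0$ makes $H$ invariant under sign changes and exchange of the coordinates. It has $q_\pm=\lambda/2$, so by (18)
$$v=\frac{\lambda\sin\theta}{\pi(2\cos\theta+\sin\theta)} .$$
This exceeds $v_{\rm ind}$ at every angle once $\lambda\ge3$. At small angles it is of order $\theta$, whereas the isotropic rate is of order $\theta^2$.

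These are first-order asymptotics on a logarithmic scale, so weak correlations may show their effect only in very long runs. We have not decided recurrence at the critical values $\rho=1$ and $b/a=\rho_\alpha$, nor found the exact order of progress when $v=0$. Step-size adaptation with infinite-mean steps is also not treated here.
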